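# A Short Convergence Proof for Iterative PROX-Regularization of Ill-Posed Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke (1993) proved that a proximal process in Hilbert space with successively approximated convex data converges weakly to a solution if the errors decrease fast enough. The convergence is strong if the objective is strongly convex up to a finite-dimensional subspace. We derive their whole theorem, with the same constants, from one elementary estimate. No convergence theorem for the proximal point method is used, and two of their hypotheses become unnecessary. A variant of the estimate removes a third hypothesis and needs only summable errors, sufficiently small relative to the ball in which the data are compared.

**Key words.** PROX-regularization, ill-posed convex problems, approximation of constraints, semi-infinite programming.

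**AMS Subject Classification.** Primary: 65K10; Secondary: 90C25, 90C34.

## 1. Introduction

Let $V$ be a real Hilbert space, $J:V\to\mathbb R$ a convex continuous functional and $K_0\subset V$ a closed convex set. We consider the problem

$$J(u)\to\inf,\qquad u\in K_0, \tag{1}$$

and suppose that its solution set $U^0$ is nonempty. The optimal value is denoted by $J^*$.

Without strong convexity of $J$, discretizations of (1) may be unsolvable or have unbounded solutions. Kaplan and Tichatschke (1993), cited below as KT, therefore perform one inexact proximal step on each approximate problem. Their main result (KT, Theorem 2) gives conditions under which the iterates stay in a prescribed ball and converge to a point of $U^0$.

Their proof analyses the process twice. A perturbation lemma for the PROX-mapping first gives boundedness. The iterates are then shown to be inexact proximal steps for a fixed auxiliary problem, so that the theorem of Rockafellar (1976) applies. A further argument gives convergence of the objective values.

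We show that a single analysis suffices if the objective gap is kept in the boundedness estimate. This leads to an inequality

$$(d_i^2+g_i)^{1/2}\le d_{i-1}+e_i,\qquad \sum e_i<\infty,$$

where $d_i$ is the distance from the iterate to a solution and $g_i\ge0$ majorizes the objective gap. It shows at once that $d_i$ is bounded, that $d_i$ converges and that $g_i\to0$. Section 2 contains the complete proof. Section 3, which is not needed for that proof, weakens the hypotheses further.

## 2. The Regularized Process and Its Convergence

For $i\ge1$ let $K_i\subset V$ be nonempty, closed and convex. Let $J_i:V\to\mathbb R$ be convex and Gateaux-differentiable, with $|J-J_i|\le\sigma_i$ on $V$. Starting from $u^0$, put

$$\chi_i(u)=J_i(u)+\|u-u^{i-1}\|^2,\qquad \bar u^i=\arg\min_{u\in K_i}\chi_i(u),$$

and take as the next iterate any $u^i\in V$ with

$$\|\nabla\chi_i(u^i)-\nabla\chi_i(\bar u^i)\|_{V^*}\le\varepsilon_i. \tag{2}$$

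Fix $r>0$ such that $J$ has a finite Lipschitz constant $\nu$ on the ball $S_r=\{u:\|u\|\le r\}$. We write

$$Q_i=K_i\cap S_r\quad(i\ge0),\qquad Z=U^0\cap S_r,$$

$$\rho(v,B)=\inf_{w\in B}\|v-w\|,\qquad \rho(A,B)=\sup_{v\in A}\rho(v,B).$$

ASSUMPTION 1. *There are numbers $\varphi_i\ge0$ with*

$$\rho(Q_i,Q_0)\le\varphi_i,\qquad \rho(Z,Q_i)\le\varphi_i\qquad(i\ge1).$$

ASSUMPTION 2. *There are numbers $\delta_i\ge0$ and points $\hat u^i\in Q_i$ with*

$$J(\hat u^i)\le\inf_{u\in K_i}J(u)+2\nu\delta_i\qquad(i\ge1).$$

The next condition is used only for strong convergence.

CONDITION (∗). There are $\delta>0$ and an orthogonal projector $P$ onto a closed subspace of finite codimension such that

$$J(u)-J(v)\ge\langle j,u-v\rangle+\delta\|P(u-v)\|^2\qquad(u,v\in V,\ j\in\partial J(v)).$$

The errors of step $i$ are collected in

$$\mu_i=2\nu(\varphi_i+\delta_i)+2\sigma_i,\qquad e_i=\sqrt{\mu_i}+2\varphi_i+\frac{\varepsilon_i}{2}.$$

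THEOREM 1. *Let Assumptions 1 and 2 hold. For some $r'\le r$ suppose that $U^0\cap S_{r'/8}\ne\emptyset$, $u^0\in S_{r'/4}$ and*

$$\sum_{i=1}^\infty e_i<\frac{r'}2. \tag{3}$$

*Then $\|u^i\|<r'$ and $\|\bar u^i\|<r'$ for all $i\ge1$, and $\{u^i\}$ converges weakly to some $u^*\in U^0$. If Condition (∗) also holds, then $\|u^i-u^*\|\to0$.*

This statement contains Theorem 2 of KT (see Remark 1). We first note two consequences of the inequality

$$\chi_i(v)\ge\chi_i(w)+\langle\nabla\chi_i(w),v-w\rangle+\|v-w\|^2\qquad(v,w\in V), \tag{4}$$

which expresses the convexity of $J_i$. By (4), $\chi_i$ is coercive, weakly lower semicontinuous and strictly convex. So it has a unique minimizer $p$ on any nonempty closed convex set $C$. Since $\langle\nabla\chi_i(p),v-p\rangle\ge0$ on $C$,

$$\|v-p\|^2\le\chi_i(v)-\chi_i(p)\qquad(v\in C). \tag{5}$$

Adding (4) to the same inequality with $v,w$ interchanged gives $2\|v-w\|\le\|\nabla\chi_i(v)-\nabla\chi_i(w)\|_{V^*}$. Hence, by (2),

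$$\|u^i-\bar u^i\|\le\varepsilon_i/2. \tag{6}$$

LEMMA. *Under Assumptions 1 and 2, the number $g_i=J(\bar u^i)-J^*+\nu(\varphi_i+2\delta_i)$ is nonnegative, and*

$$\bigl(\|w-z\|^2+g_i\bigr)^{1/2}\le\|u^{i-1}-z\|+e_i\qquad\text{for } z\in Z,\ w\in\{u^i,\bar u^i\}. \tag{7}$$

*Proof.* The point $\hat u^i$ lies within $\varphi_i$ of a point of $Q_0$. Thus

$$J(\bar u^i)+2\nu\delta_i\ge J(\hat u^i)\ge J^*-\nu\varphi_i,$$

that is, $g_i\ge0$.

Let $v$ be the projection of $z$ onto $Q_i$. Then $\|v-z\|\le\varphi_i$ and $J(v)\le J^*+\nu\varphi_i$. By (5) with $C=K_i$,

$$\begin{aligned}\|\bar u^i-v\|^2&\le J(v)-J(\bar u^i)+2\sigma_i+\|u^{i-1}-v\|^2\\ &\le\mu_i-g_i+\|u^{i-1}-v\|^2.\end{aligned} \tag{8}$$

Therefore

$$\bigl(\|\bar u^i-v\|^2+g_i\bigr)^{1/2}\le\|u^{i-1}-z\|+\varphi_i+\sqrt{\mu_i}.$$

For $c\ge0$ the function $x\mapsto(\|x\|^2+c)^{1/2}$ is 1-Lipschitz. By (6), replacing $\bar u^i-v$ with $w-z$ thus increases the left side by at most $\varphi_i+\varepsilon_i/2$. This is (7). ■

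*Proof of Theorem 1.* (a) *Boundedness.* Take $z^0\in U^0\cap S_{r'/8}$. Repeated use of (7) gives, for $w\in\{u^i,\bar u^i\}$,

$$\|w\|\le\|z^0\|+\|u^0-z^0\|+\sum_{k\le i}e_k<\frac{r'}8+\frac{3r'}8+\frac{r'}2=r'.$$

In particular $\bar u^i\in Q_i$, so $\rho(\bar u^i,Q_0)\le\varphi_i\to0$.

(b) *Distances and values.* Let $z\in Z$ and $d_i=\|u^i-z\|$. By (7), the nonnegative sequence $d_i+\sum_{k>i}e_k$ is nonincreasing. Hence $d_i$ converges, and (7) also gives

$$J(\bar u^i)-J^*\le g_i\le(d_{i-1}+e_i)^2-d_i^2\to0.$$

(c) *Weak convergence.* By (6), the bounded sequences $\{u^i\}$ and $\{\bar u^i\}$ have the same weak cluster points. The functionals $\rho(\cdot,Q_0)$ and $J$ are convex and continuous, hence weakly lower semicontinuous. So (a) and (b) place every cluster point in $Z$. If $z,z'$ are two of them, then

$$2(u^i,z-z')=\|u^i-z'\|^2-\|u^i-z\|^2+\|z\|^2-\|z'\|^2$$

converges by (b). Passing to the two subsequences gives $(z,z-z')=(z',z-z')$, so $z=z'$. Thus both sequences converge weakly to one point $u^*\in Z$.

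(d) *Strong convergence.* As $J$ is convex and continuous, there is $j\in\partial J(u^*)$. Under Condition (∗),

$$\delta\|P(\bar u^i-u^*)\|^2\le g_i-\langle j,\bar u^i-u^*\rangle\to0.$$

Since $I-P$ has finite rank, weak convergence gives $\|(I-P)(\bar u^i-u^*)\|\to0$. Together with (6), this proves $\|u^i-u^*\|\to0$. ■

REMARK 1. With $\varphi_i=\varphi(h_i)$ and $\nu=\nu(r)$, inequality (3) is exactly condition (7) of KT. Two further hypotheses of KT have not been used:

- the convergence of $\sum\varepsilon_i^{1/2}$;
- the bound $\rho(q^k,Q_i)\le\varphi_i$ for the points $q^k=\arg\min_{u\in Q_0}\{J(u)+\|u-u^{k-1}\|^2\}$.

Both serve the reduction to Rockafellar's theorem. The second depends on the iterates themselves, and its verification takes up much of Section 3 of KT. Their requirement $u^0\in K_0$ is not needed either.

In KT, Condition (∗) is printed with a subgradient at $u$, while the accompanying text specifies one at $v$. The printed version would force $P=0$ and hence $\dim V<\infty$. This is a special case of our formulation, so both readings are covered.

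REMARK 2. The tools used above are classical. Inequality (5) is the usual three-point inequality for proximal steps (cf. Güler, 1991). Step (b) is the standard argument for quasi-Fejér sequences (cf. Combettes, 2001), and the uniqueness argument in (c) goes back to Opial (1967). The comparison point $v$, the quantity $\mu_i$, step (a) and the use of Condition (∗) come from KT. Indeed, deleting $g_i$ from (7) gives their estimates (18) and (19). The simplification consists in retaining this term. It makes their Lemma 1, the comparison with the points $q^i$ and the appeal to Rockafellar's theorem unnecessary, while (5) replaces their Lemma 2 and its use of the subdifferential sum rule.

Proximal methods with varying data are also treated by Lemaire (1988), Alart and Lemaire (1991), Kaplan and Tichatschke (1994, 1997, 2002) and Alvarez *et al.* (2005). We know of no shorter proof of the theorem of KT, but our step-by-step comparison is with the 1993 proof only.

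## 3. Extension and Application to SIP

Assumption 2 was used only to bound $J(\bar u^i)$ from below before $\bar u^i$ was known to lie in $S_r$. It can be avoided by minimizing over $Q_i$ and showing that the ball constraint is inactive. The individual square roots in (3) can be avoided by keeping the tail of the error series under the root in (7). Put

$$m_i=2\nu\varphi_i+2\sigma_i,\qquad b_i=2\varphi_i+\frac{\varepsilon_i}2.$$

THEOREM 2. *Let Assumption 1 hold, and suppose that for some $z^0\in U^0$*

$$R:=\|z^0\|+\Bigl(\|u^0-z^0\|^2+\sum_{i=1}^\infty m_i\Bigr)^{1/2}+\sum_{i=1}^\infty b_i<r. \tag{9}$$

*Then $u^i,\bar u^i\in S_R$ for all $i\ge1$, and $\{u^i\}$ converges weakly to a point of $U^0$. Under Condition (∗) the convergence is strong.*

The hypotheses of Theorem 1 imply $R\le\|z^0\|+\|u^0-z^0\|+\sum e_i<r'$ for $z^0\in U^0\cap S_{r'/8}$. So Theorem 2 includes Theorem 1.

*Proof.* By (9) we have $z^0\in Z$, so $Q_i\neq\emptyset$ by Assumption 1. Define

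$$p^i=\arg\min_{u\in Q_i}\chi_i(u),\qquad M_i=\sum_{k>i}m_k,\qquad D_i(z)=\bigl(\|u^i-z\|^2+M_i\bigr)^{1/2},$$

and now let $g_i=J(p^i)-J^*+\nu\varphi_i$. Since $\rho(p^i,Q_0)\le\varphi_i$, we have $g_i\ge0$.

For $z\in Z$ and its projection $v$ onto $Q_i$, the computation (8) with $C=Q_i$ gives

$$\|p^i-v\|^2+g_i\le\|u^{i-1}-v\|^2+m_i.$$

Add $M_i$, take square roots and replace $v$ by $z$ on both sides. The Lipschitz property used in the Lemma yields

$$\bigl(\|p^i-z\|^2+M_i+g_i\bigr)^{1/2}\le D_{i-1}(z)+2\varphi_i. \tag{10}$$

Whenever $p^i=\bar u^i$, it follows from (6) and (10) that

$$\bigl(D_i(z)^2+g_i\bigr)^{1/2}\le D_{i-1}(z)+b_i. \tag{11}$$

Suppose that $p^k=\bar u^k$ for $1\le k<i$, which is vacuous for $i=1$. Then (10) and (11) with $z=z^0$ give

$$\|p^i\|\le\|z^0\|+D_0(z^0)+\sum_{k<i}b_k+2\varphi_i\le R-\frac{\varepsilon_i}2<r.$$

Thus $p^i$ is a local minimizer of the convex functional $\chi_i$ on $K_i$, whence $p^i=\bar u^i$. By (6), $\|u^i\|\le R$. By induction, the asserted bounds and (11) hold for all $i$.

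As in step (b), (11) shows that $D_i(z)$ converges and $g_i\to0$. Since $M_i\to0$, the distances $\|u^i-z\|$ converge for every $z\in Z$. Moreover, $J(\bar u^i)-J^*\le g_i$ and $\rho(\bar u^i,Q_0)\le\varphi_i\to0$. Steps (c) and (d) now apply without change. ■

EXAMPLE. Example 2 of KT is the semi-infinite program in $V=\mathbb R^2$ with

$$J(u)=-u_1,\qquad K_0=\{u:\ u_2\ge0,\ u_1\le tu_2\ \text{ for all } t\in[0,1]\}.$$

Replace $[0,1]$ by finite grids whose least nodes satisfy $1\ge t_1\ge t_2\ge\dots>0$, and take $J_i=J$. Then

$$K_i=\{u:\ u_2\ge0,\ u_1\le t_iu_2\},\qquad \inf_{K_i}J=-\infty.$$

Assumption 2 fails, and for this reason KT add a penalty term to the objective. Assumption 1 holds for every $r$ with $\varphi_i=rt_i$, and $\nu=1$.

If $\sum t_i<\infty$ and $\sum\varepsilon_i<\infty$, the penalty is unnecessary. After discarding finitely many steps and renumbering, we may assume $T=\sum t_i<1/2$. With $z^0=0$,

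$$R=\bigl(\|u^0\|^2+2rT\bigr)^{1/2}+2rT+\tfrac12\sum\varepsilon_i<r$$

for large $r$. By Theorem 2, the unmodified process converges to a solution from every starting point.

Conversely, let $u^0=0$ and $\varepsilon_i=0$. Then $u^i$ is the projection of $u^{i-1}+(\frac12,0)$ onto $K_i$. Put $y_0=0$ and $t_0=1$. By induction, the point being projected violates the constraint $u_1\le t_iu_2$, and $u^i=(t_iy_i,y_i)$ with

$$y_i=\frac{(1+t_it_{i-1})y_{i-1}+t_i/2}{1+t_i^2}\ge y_{i-1}+\frac{t_i}4.$$

If $\sum t_i=\infty$, the iterates are unbounded. So in this example the exact process started at the origin converges if and only if $\sum\varphi_i<\infty$, which is the order of approximation required in Theorem 2.

## References

Alart, P. and Lemaire, B. (1991), Penalization in Non-Classical Convex Programming via Variational Convergence, *Math. Programming* **51**, 307–331.

Alvarez, F., Carrasco, M., and Pichard, K. (2005), Convergence of a Hybrid Projection-Proximal Point Algorithm Coupled with Approximation Methods in Convex Optimization, *Math. Oper. Res.* **30**, 966–984.

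Combettes, P. L. (2001), Quasi-Fejérian Analysis of Some Optimization Algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, Amsterdam, 115–152.

Güler, O. (1991), On the Convergence of the Proximal Point Algorithm for Convex Minimization, *SIAM J. Control and Optimization* **29**, 403–419.

Kaplan, A. and Tichatschke, R. (1993), Iterative Processes for Solving Incorrect Convex Variational Problems, *J. Global Optimization* **3**, 243–255.

Kaplan, A. and Tichatschke, R. (1994), *Stable Methods for Ill-Posed Variational Problems*, Akademie Verlag, Berlin.

Kaplan, A. and Tichatschke, R. (1997), Prox-Regularization and Solution of Ill-Posed Elliptic Variational Inequalities, *Applications of Mathematics* **42**, 111–145.

Kaplan, A. and Tichatschke, R. (2002), Proximal-Based Regularization Methods and Successive Approximation of Variational Inequalities in Hilbert Spaces, *Control and Cybernetics* **31**(3).

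Lemaire, B. (1988), Coupling Optimization Methods and Variational Convergence, *Intern. Series of Numerical Mathematics* **84**, Birkhäuser, Basel, 163–179.

Opial, Z. (1967), Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings, *Bull. Amer. Math. Soc.* **73**, 591–597.

Rockafellar, R. T. (1976), Monotone Operators and the Proximal Point Algorithm, *SIAM J. Control and Optimization* **14**, 877–898.
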